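# One Pass over a Binary Stream Can Beat Many Passes of Linear Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ai, Hu, Li and Woodruff (CCC 2016) showed that multi-pass turnstile algorithms can be replaced by adaptive linear sketches, provided that they tolerate huge intermediate vectors. In a *binary stream*, such as a dynamic stream of a simple graph, the vector never leaves $\{0,1\}^n$. Kallaugher and Price (STOC 2020) separated binary streams from non-adaptive sketches, but a second round of sketching erases their gap. We show that adaptivity does not close the gap in general. Our results concern promise problems constructed for this purpose, and streams of length at most $T$.

1. *Many Passes.* For every $\epsilon>0$ and every $p$ up to a small power of $n$, there is a problem that one pass over a binary stream solves with $(p\log n)^{O_\epsilon(1)}\log^2T$ bits, while $p$-round linear sketches need $n^{1-\epsilon}$ bits.
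2. *Any Number of Passes.* There is a problem that one pass over a binary stream solves with $\mathrm{polylog}(n)\log^2T$ bits, while linear sketches need $2^{\Omega(\sqrt{\log n})}$ bits in total, however many rounds they use.
3. *Random Access.* Both results come from encodings for which any binary stream that ends at a codeword answers adaptive queries to the encoded data within one pass. The algorithm treats the stream as an untrusted prover, and the bound on the entries limits how much this prover can lie.

Both lower bounds also hold for arbitrary multi-pass algorithms that are correct on polynomial-length streams with entries between $0$ and $n^2$.

**Keywords and phrases** data streams, dynamic graph streams, linear sketches, list decoding, communication complexity

## 1 Introduction

A turnstile stream builds a vector $x\in\mathbb Z^n$ from $\vec 0$ by adding or subtracting one unit vector at a time. An algorithm reads the updates, once or several times, and must answer a question about the final vector with little memory. We call the stream *binary* if every intermediate vector lies in $\{0,1\}^n$, and *$B$-bounded* if every intermediate entry has absolute value at most $B$. Binary streams are what one obtains by inserting and deleting the edges of a simple graph.

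### 1.1 Linear Sketches and Bounded Streams

The standard way to handle deletions is to maintain a linear function of $x$. Building on Ganguly [7], Li, Nguyen and Woodruff [14] proved that this is essentially optimal for one pass. Ai, Hu, Li and Woodruff [1] extended their reduction in three directions:

- to streams whose entries are never negative;
- to any constant number of passes, where the optimal algorithm chooses a new sketch in each pass;
- to one-pass algorithms that are correct only on $B$-bounded streams, if their space is $O((\log B)/n)$.

Such reductions turn sketching lower bounds, for example those for matching [3], into streaming lower bounds. Later work reduced the required stream length to a polynomial, for modular updates [10] and for integer updates [12].

None of these reductions applies to binary streams. For one round of sketching this is unavoidable. Kallaugher and Price [13] gave a problem that takes $O(\log n)$ bits on binary streams of any length and $\tilde\Omega(n^{1/3})$ bits for a linear sketch. Other separations from one-round sketches restrict the number of updates or deletions [5, 11, 13].

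### 1.2 What the Known Separations Leave Open

The problem of [13] is to find a triangle in a sparse graph and combine the labels of its edges. Their algorithm samples two edges at a vertex and then watches the third. A two-round sketch can do the same in polylogarithmic space. So in this example the binary promise is worth one extra round.

This leaves room for a general theorem that would combine all three directions of [1]:

> Can every algorithm for binary streams be simulated by an *adaptive* linear sketch, with moderately more space and moderately more rounds?

A positive answer would let one prove lower bounds for simple dynamic graph streams by studying adaptive sketches. We show that the answer is no.

### 1.3 Our Contributions

**Many Passes.** The first separation is nearly the largest possible in space, and it survives polynomially many rounds.

▶ **Theorem 1.1.** *For every $\epsilon>0$ there are $\alpha,C>0$ such that the following holds for all large $n$ and all integers $1\le p,B\le n^\alpha$. There is a promise problem on $\{0,1\}^n$ with these properties.*

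1. *For every $T\ge2$, it can be solved with $(pB\log n)^C\log^2T$ bits in one pass on binary streams of length at most $T$, and in two passes on $B$-bounded streams of length at most $T$.*
2. *Every $p$-round linear sketch for it needs $n^{1-\epsilon}$ bits. So does every $p$-pass algorithm that is correct on all $n^2$-bounded strict turnstile streams of length at most $2n^3$.*

For example, on binary streams of polynomial length, one pass with polylogarithmic space can beat any fixed polylogarithmic number of rounds of size $n^{0.99}$.

**Any Number of Passes.** The space in Theorem 1.1 exceeds $p$, so it leaves open a simulation whose number of rounds is polynomial in the space. The next theorem rules this out.

▶ **Theorem 1.2.** *There are $\alpha,C>0$ such that the following holds for all large $n$, with $\Lambda=2^{\alpha\sqrt{\log n}}$. There is a promise problem on $\{0,1\}^n$ with these properties.*

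1. *For every $T\ge2$, it can be solved with $(\log n)^C\log^2T$ bits in one pass on binary streams of length at most $T$, and in two passes on $\Lambda$-bounded streams of length at most $T$.*
2. *Every linear sketch for it needs more than $\Lambda$ rounds or at least $\Lambda$ bits per round. The same holds for the passes and space of every algorithm that is correct on all $n^2$-bounded strict turnstile streams of length at most $2n^3$.*

Thus, for streams of polynomial length, the multi-pass characterization of [1] fails exponentially inside a box, even a box whose side is superpolynomial in the space. The cause is the box, since the lower bounds already hold at polynomial length.

**Random Access.** Suppose that the final vector encodes a low-degree polynomial, and let $\Delta$ be the change of the vector during some window of time. Since the stream must reach the codeword, $\Delta$ correlates with the codeword in many windows. It may also correlate with false codewords. But $\Delta$ has bounded entries, so by Bessel's inequality there are few of them. An algorithm that knows the polynomial at a secret random point can reject the false ones. Each window of progress can therefore answer one query, and the next query may depend on the answer.

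There are three obstacles.

- The secret value must be learned in the same pass. We decode it continually and restart whenever it changes. After the last restart, enough progress still remains.
- A communication lower bound for a fixed partition of the coordinates would apply to binary streams too. We therefore combine $M$ two-party instances into $2^M$ tables, one for each way of choosing a side of every instance. Every order of updates lets the algorithm finish one instance. A linear sketch, in contrast, must work for all $M$ partitions at once.
- List decoding takes space polynomial in the number of queries, which is too much for Theorem 1.2. There we encode the restriction of the polynomial to every line. Almost all of the false mass then falls outside the coefficients that the algorithm looks at, and a small sparse-recovery sketch suffices.

Selecting the right polynomial from a list by its value at a random point is the idea of Sudan, Trevisan and Vadhan [18], and our first reader adapts their decoder. Checking a line through a secret point is the idea behind the protocols of Raz [17] and Chakrabarti et al. [4], where there is an actual prover. Locally decodable codes are used in [8, 9] to protect streaming computations against corrupted symbols. There the symbols arrive once, in a fixed order. Here the adversary chooses the order and may rewrite each coordinate many times.

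**Limitations.** Our problems are artificial promise problems. Unlike the algorithm of [13], ours depend on a bound on the stream length, through the factor $\log^2T$. We do not settle the question for streams of unbounded length, and we do not know whether $2^{\Omega(\sqrt{\log n})}$ can be improved to $n^{\Omega(1)}$ in Theorem 1.2.

### 1.4 Applications

**Dynamic Graph Streams.** On $V$ vertices, we obtain a promise problem that is invariant under isomorphism and takes two passes and $O(V\log V)$ bits on polynomial-length streams of simple graphs. Linear sketches need $V^{2-\epsilon}$ bits for it, even with $V^{\Omega_\epsilon(1)}$ rounds (Corollary 5.2).

**Branching Programs.** After a quasipolynomial-length encoding that does not depend on the function, one-pass space on binary streams captures the logarithm of branching program size up to polynomial factors (Corollary 5.3). Any general characterization of binary streams must therefore account for non-uniform space complexity.

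## 2 Preliminaries

Logarithms are to base 2, and $\mathrm{dist}$ denotes relative Hamming distance.

**Streams.** We write $x^t$ for the vector after $t$ updates, so $x^0=\vec0$, and $x$ for the final vector. A stream is *strict* if no $x^t$ has a negative entry. A *promise problem* is a partial function from $\{0,1\}^n$ to $\{0,1\}$. An algorithm solves it on a class of streams if it is correct with probability at least $2/3$ on each stream in the class whose final vector satisfies the promise.

**Algorithms.** An $S$-bit algorithm keeps one of at most $2^S$ states between updates. We make no claims about running time. Our upper bounds store and count all their random bits. Our lower bounds allow a free random string, and they allow each pass to depend for free on the final states of all earlier passes, as in [1].

**Adaptive Linear Sketches.** In each round, a $p$-round linear sketch of size $S$ chooses a homomorphism from $\mathbb Z^n$ to an abelian group of order at most $2^S$ and learns the image of $x$. The choice may depend on a random string and on earlier rounds. This covers the sketches $A\cdot x \bmod q$ of [1, 14]. Such a sketch is a $p$-pass $S$-bit algorithm that is correct on all streams, so it is enough to prove lower bounds for algorithms.

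**Branching Programs.** A branching program is a directed acyclic graph with a start node. Each inner node queries an input bit and follows the corresponding edge, and each sink gives an output. Its size is the number of nodes, and its length is the maximum number of queries.

**Sparse Recovery.** We use CountSketch together with the AMS norm estimate.

▶ **Fact 2.1** ([2, 6]). *Let $0<\varepsilon<1$, and let $z$ be an integer vector of dimension at most $n$ with entries at most $n^2$ in absolute value. A random linear sketch of $O(\varepsilon^{-2}\log^2n)$ bits, including its seed, gives with probability at least $1-1/n$ a vector $\tilde z$ and a number $\nu$ such that $\|\tilde z-z\|_\infty\le\varepsilon\|z\|_2$ and $\|z\|_2\le\nu\le2\|z\|_2$.*

**Pointer Chasing.** In $\mathrm{PC}_{m,\ell}$, Alice holds $f:[m]\to[m]$ and Bob holds $g:[m]\to[m]$. Starting from $1$, they apply $f,g,f,\dots$ for $\ell$ steps in total, and must output the parity of the result. The following bound of Mao, Yang and Zhang sharpens those of [16, 19].

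▶ **Fact 2.2** ([15, Corollary 1.3]). *Every randomized protocol for $\mathrm{PC}_{m,\ell}$ with error at most $1/3$, in which Alice speaks first and there are at most $\ell-1$ rounds, communicates $\Omega(m/\ell)$ bits.*

## 3 Random Access to the Final Vector

We encode tuples $y=(y^{\tau,0},y^{\tau,1})_{\tau\in[M]}$ consisting of $M$ pairs of $N$-bit strings. An encoding is *split* if it is injective and each of its coordinates depends on at most one string from each pair.

▶ **Theorem 3.1** (Random access). *Fix an integer $c\ge1$. Let $K=2^\kappa\ge\log N$ be sufficiently large in terms of $c$, and let $M=4\kappa$. There are two split $\mathbb F_2$-affine encodings $\mathrm{Enc}$ into $\{0,1\}^n$ with the following property.*

*Let $\Pi_1,\dots,\Pi_M$ be branching programs of length at most $K$ and size at most $2^s$, where $\Pi_\tau$ queries the pair $(y^{\tau,0},y^{\tau,1})$. Let $T\ge2$. There is a one-pass algorithm that, on every binary stream of length at most $T$ with final vector $\mathrm{Enc}(y)$, outputs with probability at least $9/10$ some index $\tau$ together with $\Pi_\tau(y^{\tau,0},y^{\tau,1})$. A two-pass algorithm does the same on $(K/2)$-bounded streams. The parameters are as follows.*

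- *The point code has $n\le N^{1+11/c}K^{2c+27}$, and the space is $O(Ms)+K^{O(c)}\log^2T$.*
- *The line code has $n\le2^{O(\kappa\log(MN))}$, and the space is $O(Ms)+(\log n)^{O(1)}\log^2T$.*

We prove the theorem in this section, except for the construction of the readers, which is in Section 4. Throughout, $K$ is large and
$$\delta=K^{-2}.$$

### 3.1 The Encodings

Let $\mathbb F$ be a field of characteristic 2 and size $q$, and let $H\subseteq\mathbb F$. The parameters are:

| | size of $H$ | dimension $d$ | degree $h$ | $q$ |
|---|---|---|---|---|
| point code | $K^c$ | $\lceil\log(MN)/(c\kappa)\rceil$ | $K^{c+1}$ | $K^{c+11}$ |
| line code | $2$ | $\lceil\log(MN)\rceil$ | $d$ | $K^{30}$ |

In both cases $|H|^d\ge MN$, $h\ge d(|H|-1)$ and $q>3h$. For the line code, $h\le2K$.

Fix distinct points $v(\tau,j)\in H^d$ for $\tau\in[M]$ and $j\in[N]$. Let $P^{\tau,b}$ be the polynomial of individual degrees less than $|H|$ that equals $y^{\tau,b}_j$ at $v(\tau,j)$ for each $j$, and vanishes on the rest of $H^d$. For $i\in\{0,1\}^M$ put
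$$P_i=\sum_{\tau\in[M]}P^{\tau,i_\tau}.$$
This polynomial has total degree at most $h$. Adding indices modulo 2, we have
$$P_i(v(\tau,j))=y^{\tau,i_\tau}_j,\qquad P_{i+i'+i''}=P_i+P_{i'}+P_{i''}.\tag{1}$$

The codeword consists of $2^M$ *tables* of equal size, one for each $i$. Each table consists of *blocks*, and each block has a *true label*.

- In the point code, the blocks are $(i,u)$ for $u\in\mathbb F^d$. The true label is $P_i(u)$.
- In the line code, the blocks are $(i,u,w)$ for $u,w\in\mathbb F^d$. The true label is the univariate polynomial $\xi\mapsto P_i(u+\xi w)$, given by its $h+1$ coefficients.

View a label $\lambda$ as a vector over $\mathbb F_2$. A block with true label $\lambda$ holds the bits
$$\mathrm{Had}(\lambda)(a,a_0)=a_0+\langle a,\lambda\rangle \bmod 2$$
for all vectors $a$ and bits $a_0$. By (1) and the definition of $P_i$, both encodings are split and affine. Exactly half of the coordinates of a codeword are 1.

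The line code has length $2K^4q^{2d+h+1}$. The point code has length
$$2K^4q^{d+1}\le2(MN)^{1+11/c}K^{2c+26},$$
because $K^{cd}\le MNK^c$. These give the bounds in Theorem 3.1.

**Progress.** Let $x=\mathrm{Enc}(y)$, and let $\Delta$ be a vector with $\|\Delta\|_\infty\le K$. On a block, the functions $\chi_\lambda=2\,\mathrm{Had}(\lambda)-1$ are orthonormal under the uniform measure. Let $\hat\Delta_\beta(\lambda)$ be the average of $\Delta\cdot\chi_\lambda$ over block $\beta$. Bessel's inequality gives
$$\sum_\lambda\hat\Delta_\beta(\lambda)^2\le K^2.\tag{2}$$
Let $\mu_\beta(\Delta)$ be the coefficient of the true label. Let $\mu_i(\Delta)$ be the average of $\mu_\beta(\Delta)$ over the blocks of table $i$. Equivalently, $\mu_i(\Delta)$ is the average of $\Delta_j(2x_j-1)$ over the coordinates $j$ of that table. Hence $|\mu_i(\Delta)|\le K$, and
$$\mathbb E_i\,\mu_i(x-x')=\mathrm{dist}(x',x)\qquad\text{for every }x'\in\{0,1\}^n.\tag{3}$$

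A query to $y^{\tau,b}_j$ defines a *request* $(I,v)$, where $I=\{i:i_\tau=b\}$ and $v=v(\tau,j)$. By (1), its answer equals $P_i(v)$ for every $i\in I$. We measure progress on $I$ by the seminorm
$$A_I(\Delta)=\mathbb E_{i\in I}\,|\mu_i(\Delta)|.$$

### 3.2 Keys and Readers

The *key* of a point $r\in\mathbb F^d$ is the list of the values $P_i(r)$ for $i\in\{0,e_1,\dots,e_M\}$. By (1), it determines $P_i(r)$ for every $i$. Put $\eta=1/(100\log q)$. The next lemma is standard local correction.

▶ **Lemma 3.2.** *For all $i$ and $r$, there is a randomized procedure that reads $O(h\log q)$ non-adaptively chosen coordinates of $x'\in\{0,1\}^n$ and returns $P_i(r)$ with probability at least $3/4$ whenever $\mathrm{dist}(x',x)\le\eta$.*

**Proof.** Suppose first that $i'$ and $u$ are independent and uniform. Take the block $(i',u)$ in the point code, or $(i',u,w)$ with uniform $w$ in the line code. The value $P_{i'}(u)$ consists of $\log q$ bits of the true label. Bit $k$ of the label is the sum of the block's entries at $(a,a_0)$ and $(a+e_k,a_0)$. For uniform $(a,a_0)$, each of these entries is a uniform coordinate of the codeword. So we can guess $P_{i'}(u)$ from $x'$ with error probability at most $2\eta\log q$.

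Adding the guesses for $i'$, $i''$ and $i+i'+i''$, with $i',i''$ uniform, gives $P_i(u)$ with error probability at most $0.06$. Do this at $u=r+\xi w'$ for a uniform $w'$ and $3h$ distinct nonzero values $\xi$. Each such $u$ is uniform. By Markov's inequality, with probability at least $0.82$ fewer than $h$ guesses are wrong. Then $\xi\mapsto P_i(r+\xi w')$ is the only polynomial of degree at most $h$ that disagrees with fewer than $h$ guesses. Return its value at $0$. ◀

▶ **Definition 3.3.** A *$\gamma$-reader* has a random seed, which includes a point $r\in\mathbb F^d$. The seed, a request $(I,v)$ and a claimed key of $r$ determine a linear function of $\Delta$. From its value the reader outputs an answer or $\perp$. For every $y$, every request and every integer vector $\Delta$ with $\|\Delta\|_\infty\le K$, the following must hold when the key is correct.

1. The reader outputs a wrong answer with probability at most $\gamma/4$.
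2. If $A_I(\Delta)\ge\delta$, it outputs the right answer with probability at least $\gamma$.

The space of the reader counts its seed and the value of the linear function.

▶ **Lemma 3.4.** *The point code has a $\gamma$-reader with $\gamma=K^{-3}/4$ and space $K^{O(c)}$.*

▶ **Lemma 3.5.** *The line code has a $\gamma$-reader with $\gamma=1/(1000\kappa^2)$ and space $(\log n)^{O(1)}$.*

### 3.3 The Algorithm

**Proof of Theorem 3.1.** Draw $R=O(\gamma^{-1}\log(TK))$ independent reader seeds. The *combined reader* runs all $R$ readers. It returns an answer given by at least $\gamma R/2$ of them, and $\perp$ if there is none. The one-pass algorithm has two parts.

*Tracking the keys.* For each of the $R(M+1)$ key entries, draw $O(\log(TRM))$ independent copies of the procedure of Lemma 3.2. Track all their coordinates from the start of the stream. After every update, compute *tentative keys* by plurality vote.

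*Running the programs.* At time $0$, and whenever a tentative key changes, restart all $M$ programs and forget their outputs. A program with a pending query opens a *window* at the current time $t_0$. It maintains the combined reader for its request on $\Delta=x^t-x^{t_0}$, using the tentative keys, and evaluates the reader after every update. If the result is not $\perp$, the program takes it as the answer and opens a new window for its next query. At the end, output the index and result of any program that has halted since the last restart.

The space is $O(Ms)$ for the programs, plus $MR$ readers, plus the indices and values of $O(RMh\log q\cdot\log(TRM))$ coordinates. This is within the stated bounds.

*Two good events.* Fix the stream. The correct executions of the programs make at most $MK$ requests, and these depend only on $y$. By Chernoff bounds and a union bound, both of the following hold with probability at least $9/10$.

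- **(E1)** At every time $t$ with $\mathrm{dist}(x^t,x)\le\eta$, all tentative keys are correct.
- **(E2)** For each of these requests $(I,v)$ and all times $t_0\le t$, the combined reader with correct keys, applied to $x^t-x^{t_0}$, gives no wrong answer. It gives the right answer if $A_I(x^t-x^{t_0})\ge\delta$.

Since (E2) covers all pairs of times, it does not matter that the actual windows depend on the seeds. Assume both events.

Let $t_*$ be the first time from which $\mathrm{dist}(x^t,x)\le\eta$ holds until the end. As $\mathrm{dist}(x^0,x)=1/2$, we have $t_*\ge1$ and $\mathrm{dist}(x^{t_*},x)>\eta-1/n\ge\eta/2$. By (3),
$$\mathbb E_i\,\mu_i(x-x^{t_*})>\eta/2.\tag{4}$$
By (E1), the last restart happens no later than $t_*$, and the keys are correct from that restart on. By (E2) and induction, all answers after that restart are correct. It remains to show that some program halts.

*Some program halts.* Suppose not. Then each program receives fewer than $K$ answers after the last restart. The times of these answers cut the period from $t_*$ to the end into at most $MK$ intervals.

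Let $[t,t']$ be one of them. During it, program $\tau$ has a fixed request, with set $I_\tau$, in a window opened at some $t_0\le t$. This request is unanswered before $t'$. So (E2) gives $A_{I_\tau}(x^{t''}-x^{t_0})<\delta$ for all $t_0\le t''<t'$. One update changes $A_{I_\tau}$ by at most $2/n\le\delta$. By the triangle inequality,
$$A_{I_\tau}(x^{t'}-x^t)\le3\delta.$$
Each $I_\tau$ is a half-cube that fixes coordinate $\tau$. Hence $I_1,\dots,I_M$ *cover every table except one*, and
$$\mathbb E_i\,|\mu_i(x^{t'}-x^t)|\le\tfrac32M\delta+2^{-M}K\le2M/K^2.$$
Summing over the intervals gives $\mathbb E_i\,\mu_i(x-x^{t_*})\le2M^2/K=32\kappa^2/K$. Since $1/\eta=O(c\kappa)$, this contradicts (4) for large $K$.

*Two passes.* On a $(K/2)$-bounded stream, use the first pass to obtain the keys from the final values of the tracked coordinates. In the second pass, run the programs with these keys and without restarts. Every difference $x^t-x^{t_0}$ has entries at most $K$ in absolute value. The argument above applies with $t_*=0$, for which the left side of (4) equals $1/2$. ◀

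## 4 Constructing the Readers

Fix $y$, a request $(I,v)$ and a vector $\Delta$ with $\|\Delta\|_\infty\le K$. A uniform element of $I$ is obtained from a uniform element of $\{0,1\}^M$ by overwriting one bit, so the seeds below do not depend on the request.

### 4.1 The Point Code

**Proof of Lemma 3.4.** The seed consists of independent uniform $r\in\mathbb F^d$, $\xi_0\in\mathbb F^*$ and $i\in I$. Put $w=(r-v)/\xi_0$. Then $w$ is uniform and independent of $(\xi_0,i)$. The reader stores $\Delta$ on the blocks $(i,v+\xi w)$ for $\xi\in\mathbb F^*$. This takes at most $2q^2$ counters, so the space is $K^{O(c)}$.

For a univariate polynomial $\psi$ of degree at most $h$, let
$$\mathrm{corr}(\psi)=\mathbb E_{\xi\in\mathbb F^*}\,\hat\Delta_{(i,v+\xi w)}(\psi(\xi)),\qquad\mathcal L=\{\psi:|\mathrm{corr}(\psi)|\ge\delta/2\}.$$
If exactly one $\psi\in\mathcal L$ has $\psi(\xi_0)=P_i(r)$, the reader outputs $\psi(0)$. Otherwise it outputs $\perp$. The true polynomial $\psi^*(\xi)=P_i(v+\xi w)$ passes this test, and $\psi^*(0)$ is the right answer.

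*The list is short.* The number $\mathrm{corr}(\psi)$ is the inner product of the stored part of $\Delta$ with the unit vector $(\chi_{\psi(\xi)})_{\xi\in\mathbb F^*}$. For distinct polynomials, these unit vectors have inner product between $0$ and $h/(q-1)\le2K^{-10}$. Sum them over $\mathcal L$, with the signs of the correlations, and apply Cauchy–Schwarz:
$$|\mathcal L|\,\delta/2\le K\sqrt{|\mathcal L|+2K^{-10}|\mathcal L|^2}.$$
Thus $|\mathcal L|\le8K^6$.

*Wrong answers.* Both $\mathcal L$ and $\psi^*$ depend only on $(i,w)$, so they are independent of $\xi_0$. The probability that some other member of $\mathcal L$ agrees with $\psi^*$ at $\xi_0$ is at most $8K^6\cdot2K^{-10}\le\gamma/4$. Outside this event there is no wrong answer.

*Right answers.* For each $\xi\ne0$, the point $v+\xi w$ is uniform. Hence $\mathbb E_w\,\mathrm{corr}(\psi^*)=\mu_i(\Delta)$. If $A_I(\Delta)\ge\delta$, it follows that $\mathbb E\,|\mathrm{corr}(\psi^*)|\ge\delta$. Since $|\mathrm{corr}(\psi^*)|\le K$, we have $\psi^*\in\mathcal L$ with probability at least $\delta/(2K)=2\gamma$. So the output is right with probability at least $2\gamma-\gamma/4$. ◀

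### 4.2 The Line Code

Progress may be confined to a small fraction of the blocks, or spread thinly over all of them. The reader guesses the right scale, which exists by the following observation.

▶ **Lemma 4.1.** *Let $X$ take values in $[0,U]$, with $\mathbb EX>0$, and let $J\ge2\ln(2U/\mathbb EX)$. Then some $\theta\in[\mathbb EX/2,U]$ satisfies $\Pr[X\ge\theta]\ge\mathbb EX/(J\theta)$.*

**Proof.** Otherwise
$$\mathbb EX\le\frac{\mathbb EX}2+\int_{\mathbb EX/2}^U\Pr[X\ge\theta]\,d\theta<\frac{\mathbb EX}2+\frac{\mathbb EX}J\ln\frac{2U}{\mathbb EX}\le\mathbb EX.\qquad◀$$

**Proof of Lemma 3.5.** Put $J=12\kappa$ and $\varepsilon=1/(120J\sqrt h)$. Besides the seed for Fact 2.1, the reader makes the following independent choices:

- uniform $r\in\mathbb F^d$ and $\xi_0\in\mathbb F$;
- two uniform powers of two $D,D'\in\{1,2,4,\dots,K^9\}$;
- pairwise independent uniform elements $(i_k,w_k)\in I\times\mathbb F^d$, of which it uses those with $k\le D$;
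- distinct *slopes* $\zeta_l\in\mathbb F$, obtained by applying a random invertible affine map of $\mathbb F$ to fixed distinct elements, of which it uses those with $l\le D'$.

These choices take $O(\log n)$ bits to describe. Define
$$w_{kl}=w_k+\zeta_l(v-r),\qquad\beta_{kl}=(i_k,\;r-\xi_0w_{kl},\;w_{kl}).$$
The line of $\beta_{kl}$ passes through $r$ at parameter $\xi_0$. For fixed $k$, all these lines lie in a common plane through $r$ and $v$.

Let $z$ be the vector with entries
$$z_{k,l,\lambda}=\hat\Delta_{\beta_{kl}}(\lambda),\qquad\text{for the labels }\lambda\text{ with }\lambda(\xi_0)=P_{i_k}(r).$$
An entry is *true* if $\lambda$ is the true label of $\beta_{kl}$, and *false* otherwise. Every $\beta_{kl}$ contributes one true entry. The vector $z$ is a linear function of $\Delta$, and after multiplication by the block length it meets the conditions of Fact 2.1.

The reader sketches $z$ by Fact 2.1, in $(\log n)^{O(1)}$ bits. It *accepts* an entry if its estimate has absolute value at least $\delta/4+\varepsilon\nu$. When the sketch succeeds, every accepted entry has absolute value at least $\delta/4$, and every entry of absolute value at least $\delta/4+3\varepsilon\|z\|_2$ is accepted. If some $k$ has accepted entries for $h+1$ distinct values of $l$, the reader interpolates as described next. Otherwise it outputs $\perp$.

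*Interpolation.* Let $Q(a,a')=P_{i_k}(r+aw_k+a'(v-r))$, and let $Q_e$ be its homogeneous part of degree $e$. The true label $\lambda$ of $\beta_{kl}$ satisfies
$$\lambda(\xi_0+a)=Q(a,\zeta_la)=\sum_{e\le h}Q_e(1,\zeta_l)\,a^e.$$
Each $Q_e(1,\cdot)$ has degree at most $h$. So the true labels for $h+1$ distinct slopes determine $Q$, and with it the answer $Q(0,1)=P_{i_k}(v)$. This holds even if the plane is degenerate.

*Wrong answers.* Given $\xi_0$, the pair $(r,w_{kl})$ is uniform. Hence $\beta_{kl}$ is a uniform block of the tables in $I$, *independent of $\xi_0$*. A label other than the true one therefore agrees with the true one at $\xi_0$ with probability at most $h/q$. By (2), the sum of the squares of all false entries has expectation at most
$$K^{18}\cdot K^2\cdot h/q\le2K^{-9}.$$
Let $\mathcal E$ be the event that this sum is less than $\delta^2/16$ and the sketch succeeds. By Markov's inequality,
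$$\Pr[\neg\mathcal E]\le32K^{-5}+1/n\le\gamma/4.$$
On $\mathcal E$, no false entry is accepted, so there is no wrong answer.

*Right answers.* Assume $A_I(\Delta)\ge\delta$. We proceed in three steps.

**Step 1: the lines through $r$ see the progress.** Let $\varphi(u,w)=\mathbb E_{i\in I}\,\mu_{(i,u,w)}(\Delta)^2\in[0,K^2]$. By Jensen's inequality, $\mathbb E\varphi\ge A_I(\Delta)^2\ge\delta^2$. Let
$$G_\xi(r)=\mathbb E_w\,\varphi(r-\xi w,w)=\mathbb E[\varphi\mid u+\xi w=r].$$
For uniform $(u,w)$, the variables $u+\xi w$ with $\xi\in\mathbb F$ are pairwise independent. So the centered conditional expectations of $\varphi$ are its projections onto mutually orthogonal subspaces. Thus $\sum_\xi\mathrm{Var}(G_\xi)\le\mathrm{Var}(\varphi)\le K^4$. Chebyshev's inequality gives
$$\Pr_{r,\xi_0}[G_{\xi_0}(r)<\delta^2/2]\le4K^4/(q\delta^4)\le1/2.$$
Fix $(r,\xi_0)$ with $G_{\xi_0}(r)\ge\delta^2/2$.

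**Step 2: choosing the scales.** For uniform $(i,w)\in I\times\mathbb F^d$, let $X(i,w)=\mu_{(i,r-\xi_0w,w)}(\Delta)^2$. Then $X\le K^2$ and $\mathbb EX\ge\delta^2/2$. Lemma 4.1 gives $\theta\ge\delta^2/4$ with
$$\pi:=\Pr[X\ge\theta]\ge\frac{\mathbb EX}{J\theta}\ge K^{-7}.$$
Call $(i,w)$ *heavy* if $X(i,w)\ge\theta$. Let $Y(i,w)$ be the fraction of $\zeta\in\mathbb F$ for which $(i,w+\zeta(v-r))$ is heavy. Then $\mathbb EY=\pi$. A second use of Lemma 4.1 gives $\rho\in[\pi/2,1]$ with
$$\pi':=\Pr[Y\ge\rho]\ge\frac\pi{J\rho}\ge K^{-8}.$$
With probability $(9\kappa+1)^{-2}$, the reader chooses
$$D\in[1/\pi',2/\pi'),\qquad D'\in[8h/\rho,16h/\rho).$$
Both ranges lie below $K^9$. Condition on this choice.

**Step 3: recovering enough lines of one plane.** The number of $k\le D$ with $Y(i_k,w_k)\ge\rho$ has mean at least 1 and variance at most its mean. By the second moment method, such a $k$ exists with probability at least $1/2$.

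Fix the first such $k$. The number of $l\le D'$ with $(i_k,w_{kl})$ heavy has mean at least $8h$. Its variance is at most its mean, because any two slopes form a uniform pair of distinct elements. By Chebyshev's inequality, it exceeds $h$ with probability at least $5/6$.

The sum of the squares of all true entries has expectation
$$DD'\,\mathbb EX\le\frac{2J\rho}\pi\cdot\frac{16h}\rho\cdot J\theta\pi=32hJ^2\theta.$$
So it is at most $384hJ^2\theta$, except with probability $1/12$. With probability at least $5/12-1/12=1/3$, this bound holds and some $k$ has $h+1$ heavy slopes.

If $\mathcal E$ also holds, then $\|z\|_2^2\le400hJ^2\theta$. Hence $\delta/4+3\varepsilon\|z\|_2\le\sqrt\theta$, and the true entries of all heavy pairs are accepted. The reader then outputs the right answer. Altogether this has probability at least
$$\frac1{6(9\kappa+1)^2}-\Pr[\neg\mathcal E]\ge\gamma.\qquad◀$$

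## 5 Separations

### 5.1 The Lower Bound

Let $m$ be a power of two and $N=m\log m$, so that a pair of $N$-bit strings describes an instance of $\mathrm{PC}_{m,\ell}$. Given a split encoding, define the problem $\mathrm{CommonPC}$ as follows. The promise is that $x$ encodes $M$ instances that all have the same value, and the task is to output this value.

Each instance is solved by a branching program of length $\ell\log m$ and size $\mathrm{poly}(m,\ell)$. So Theorem 3.1 solves $\mathrm{CommonPC}$ whenever $K\ge\ell\log m$. Padding the encoding with zero coordinates keeps it split, and the algorithm can ignore these coordinates.

▶ **Lemma 5.1.** *Let $\ell=2p+2$, and consider any split encoding of length $n\ge48M$. Every $p$-pass algorithm that solves $\mathrm{CommonPC}$ on all $n^2$-bounded strict streams of length at most $2n^3$ uses $\Omega(m/(p^2M^2))$ bits.*

**Proof.** Let the algorithm use $S$ bits. For $U\in\{1,\dots,n^2\}^n$ and $x\in\{0,1\}^n$, let $\sigma(U,x)$ be the stream that inserts $U$ and then deletes $U-x$, each in coordinate order. It is strict and $n^2$-bounded, and has length at most $2n^3$. Let $Z$ be uniform in $\{1,\dots,n^2-1\}^n$.

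Fix any distributions $\mathcal D_0$ and $\mathcal D_1$ on the 0-instances and the 1-instances of $\mathrm{PC}_{m,\ell}$. Draw $M$ independent instances, the first $\tau$ from $\mathcal D_1$ and the rest from $\mathcal D_0$, and let $x$ be their encoding. Let $a_\tau$ be the probability that the algorithm outputs 1 on $\sigma(Z,x)$. Correctness gives $a_0\le1/3$ and $a_M\ge2/3$. So some $\tau$ has $a_\tau-a_{\tau-1}\ge1/(3M)$.

Alice and Bob use their own input as instance $\tau$. With public coins they draw $Z$, the algorithm's randomness, the earlier instances from $\mathcal D_1$ and the later ones from $\mathcal D_0$. Because the encoding is split, $x=x_A+x_B$, where $x_A$ and $x_B$ are binary vectors known to Alice and to Bob respectively.

In each pass, Alice inserts $Z+x_A$ and sends the state. Bob deletes $Z-x_B$ and sends the state back. This simulates the algorithm on $\sigma(Z+x_A,x)$ with $2p$ messages of $S$ bits. For every fixed $x_A$, the total variation distance between $Z+x_A$ and $Z$ is at most $2/n$. The acceptance probabilities under $\mathcal D_1$ and $\mathcal D_0$ therefore differ by at least
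$$\frac1{3M}-\frac4n\ge\frac1{4M}.$$
Fixing the coins gives a deterministic protocol with this gap.

This holds for all $\mathcal D_0$ and $\mathcal D_1$. By the minimax theorem, there is a single public-coin protocol of the same form whose acceptance probability on every 1-instance exceeds that on every 0-instance by at least $1/(4M)$. Run $O(M^2)$ copies in parallel and compare the fraction that accept with a threshold. This solves $\mathrm{PC}_{m,\ell}$ with error $1/3$ in $2p\le\ell-1$ rounds, using $O(M^2pS)$ bits. Fact 2.2 completes the proof. ◀

### 5.2 Proofs of the Main Theorems

**Proof of Theorem 1.1.** Assume $\epsilon<1$, and let $c=\lceil44/\epsilon\rceil$ and $\ell=2p+2$. Let $K$ be the least power of two that is at least $2B\ell\log n$. Choose $\alpha\le\epsilon/8$ so small that $K^{2c+27}\le n^{\epsilon/4}$ for all large $n$.

Let $m$ be the largest power of two for which $N=m\log m$ satisfies $N^{1+11/c}K^{2c+27}\le n$. Then $N\ge n^{1-\epsilon/2}/4$. Take $\mathrm{CommonPC}$ with the point code, padded to length $n$.

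Theorem 3.1 gives space $K^{O(c)}\log^2T$, which proves part 1. Lemma 5.1 gives the lower bound $n^{1-\epsilon/2-2\alpha-o(1)}\ge n^{1-\epsilon}$, which proves part 2. ◀

**Proof of Theorem 1.2.** Let $p=\lfloor\Lambda\rfloor$ and $\ell=2p+2$. Let $m$ be the power of two in $[\Lambda^4,2\Lambda^4)$, and let $K$ be the least power of two that is at least $\ell\log m$. Then $K\ge2\Lambda$, and both $\kappa$ and $\log(MN)$ are $O(\alpha\sqrt{\log n})$.

The line code therefore has length $2^{O(\alpha^2\log n)}$, which is at most $n$ for a small enough constant $\alpha$. Take $\mathrm{CommonPC}$ with this code, padded to length $n$. Part 1 follows from Theorem 3.1. By Lemma 5.1, an algorithm with at most $p$ passes needs $\Omega(\Lambda^2/M^2)\ge\Lambda$ bits. ◀

### 5.3 Dynamic Graph Streams and Branching Programs

▶ **Corollary 5.2.** *For every $\epsilon>0$ there is $\alpha>0$ such that, for all large $V$, some isomorphism-invariant promise problem on $V$-vertex simple graphs has the following properties. It can be solved in two passes and $O(V\log V)$ bits on polynomial-length streams in which the graph is always simple. Every linear sketch for it with at most $V^\alpha$ rounds needs $V^{2-\epsilon}$ bits.*

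**Proof.** Let $k=\lfloor V/16\rfloor$. Take the problem from the proof of Theorem 1.1 with $n=k^2$, $B=1$, $p=\lfloor V^\alpha\rfloor$ and $\epsilon/3$ in place of $\epsilon$. For small enough $\alpha$, its one-pass algorithm uses at most $V$ bits on polynomial-length streams.

View $x$ as a $k\times k$ matrix. Create $4k$ main vertices $a_j,a'_j,b_j,b'_j$ for $j\in[k]$. If $x_{jl}=1$, add the edges $a_jb_l$ and $a'_jb'_l$. Otherwise add $a_jb'_l$ and $a'_jb_l$. Every main vertex now has degree $k$.

Next join the $t$-th main vertex to $t$ of the remaining vertices, using those vertices in round-robin order. There are at least $12k$ of them, so each gets degree at most $k$. The main vertices get the distinct degrees $k+1,\dots,5k$. Thus the isomorphism class of the graph determines $x$, and we give it the value of $x$.

The first pass computes all degrees and identifies the main vertices. The second pass runs the one-pass algorithm on the pairs $a_jb_l$. For the lower bound, the adjacency vector is again a split encoding of the $M$ instances, so Lemma 5.1 gives the same bound as before. ◀

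For $F:\{0,1\}^N\to\{0,1\}$ and a large integer $s\ge\log N$, define the problem $F^{(s)}$ as follows. Use the line code with $K=2^s$, and let all $2M$ strings equal the same string $y$. The task is to output $F(y)$. The dimension is $n=2^{O(s^2)}$, and the encoding does not depend on $F$.

▶ **Corollary 5.3.** *If $F$ has a branching program of size $2^s$, then $F^{(s)}$ can be solved in one pass and $s^{O(1)}\log^2T$ bits on binary streams of length at most $T$. Conversely, if $F^{(s)}$ can be solved in one pass and $S$ bits on binary streams of length at most $n$, then $F$ has a branching program of size $2^{S+O(s^2)}$.*

**Proof.** A program of size $2^s$ has length at most $K$, so the first claim follows from Theorem 3.1.

For the converse, simulate the algorithm on the stream that inserts the ones of the codeword in order. Each coordinate is an affine function of $y$ over $\mathbb F_2$, so a program of width 2 and length $N$ computes it. Take the majority of $O(N)$ independent runs, performed one after another. Some fixed choice of their random strings is correct for all $y$. The resulting program has size $2^Sn\cdot\mathrm{poly}(N)$. ◀
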